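# Optimal Dimension-Free Black-Box Adversarial Attacks via Hierarchical Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box attacks under an $\ell_\infty$ constraint fool image classifiers with a few hundred queries, although the images have hundreds of thousands of coordinates. Known guarantees for general classifiers use a number of queries polynomial in the dimension $d$, and they do not give small $\ell_\infty$ perturbations. We prove dimension-free guarantees on Gaussian data. For every measurable class of constant probability that has no influential pixel, $O(1/\epsilon^2)$ label queries move a random input into the class while changing each pixel by at most $\epsilon$. This covers every shift-invariant class once $\epsilon\ge C/\sqrt{\log d}$. Both the radius and the query count are optimal up to constants, the latter even for attackers who see real-valued scores. For an arbitrary classifier, a number of queries independent of $d$ matches the best white-box attack, up to a small slack in the radius and the deletion of a small part of the class.

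## 1 Introduction

An attacker who can differentiate a neural network can usually change its prediction by moving every pixel slightly (Madry et al., 2018). A deployed model only answers queries, and recovering one gradient from function values takes about as many queries as there are pixels.

Practical attacks are far cheaper than this. Moon, An and Song (2019) search the vertices of the $\ell_\infty$ ball from coarse blocks to fine ones. They fool an ImageNet classifier with 268,203 input coordinates in 722 queries on average, and they match white-box PGD on an adversarially trained Cifar-10 network. Their approximation theorem explains neither observation. It concerns a local search that has converged, and its error term can grow quadratically with the number of pixels.

This leaves two questions. Can the number of queries be independent of the dimension, without assuming that the classifier is linear, smooth or submodular? Can such an attack be as strong as a white-box attack?

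We answer both questions for Gaussian data. We write the input as a sum of Gaussian increments of decreasing size and bias each increment toward the target class. The main tool is a way to apply this bias using a very inaccurate estimate of the right direction. The estimation error is absorbed into the randomness of the increment, and every coordinate moves by a bounded amount.

Our results are as follows.

- For classes without influential pixels, $O(1/\epsilon^2)$ label queries suffice. The adversarial example is also close in distribution to a genuine member of the target class (Theorem 2).
- Already for shift-invariant classes, $\Omega(1/\epsilon^2)$ queries are necessary even with scores, and the radius $1/\sqrt{\log d}$ cannot be improved (Theorem 3).
- The attack extends to data from shift-equivariant Lipschitz generators. On uniformly random quantized images it returns a vertex of the ball (Corollaries 1 and 2).
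- For every classifier, resisting one black-box attack with a dimension-free query budget implies white-box robustness of a slightly trimmed classifier (Theorem 4).

## 2 Related works

**Query-efficient attacks** Practical methods estimate gradients from random probes (Ilyas et al., 2018) or search over sign patterns (Moon et al., 2019; Al-Dujaili & O'Reilly, 2020; Andriushchenko et al., 2020). Query bounds for evasion are known for linear and convex-inducing classifiers (Lowd & Meek, 2005; Nelson et al., 2012), and they grow with $d$. Głuch & Urbanke (2021) prove lower bounds in terms of the entropy of the decision boundary.

**Attacks from concentration of measure** Isoperimetry shows that adversarial examples exist for every classifier on concentrated data (Fawzi et al., 2018; Shafahi et al., 2019). Mahloujifar & Mahmoody (2019) and Etesami et al. (2020) made this algorithmic in Hamming distance. The closest algorithmic result to ours is due to Beigi et al. (2025). They transport the Gaussian measure to its restriction to a set of measure $p$, with $\mathrm{poly}(d/p)$ membership queries and expected squared Euclidean cost $O(\log(1/p))$. That cost allows a single pixel to move by a constant.

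**Influences and $\ell_\infty$ geometry** Building on Kahn et al. (1988) and Friedgut (1998), Keller et al. (2012) proved that sets with a transitive symmetry group expand at rate $\sqrt{\log d}$ under $\ell_\infty$ enlargement. The existence of perturbations at radius $1/\sqrt{\log d}$ is therefore due to them, and our contribution is the cost of finding one. Austin (2016) showed that $\ell_\infty$-separated sets are essentially separated by boundedly many coordinates. Theorem 4 is an algorithmic counterpart. Eldan et al. (2023) steer a low-influence Boolean function by imitating a conditioned process, whose largest drift they control by hypercontractivity. We follow this strategy. Their controller uses the exact drift of each coordinate, which a dimension-free number of queries cannot provide.

**Diffusion samplers** The process we imitate is that of Föllmer (1985); see also Lehec (2013). Our discretization lemma is a variant of arguments for diffusion models, such as that of Conforti et al. (2023). Estimating the drift by rejection sampling appears in He et al. (2024).

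## 3 Methods

### 3.1 Problem formulation

Let $\gamma$ be the standard Gaussian measure, in any dimension, and let $\Phi$ and $\varphi$ be its one-dimensional distribution function and density. The target class is a Borel set $A\subseteq\mathbb R^d$. A *label query* at any point of $\mathbb R^d$ reveals whether that point is in $A$.

An *attack of radius $\epsilon$* is a randomized algorithm that receives $x$, makes queries, and always outputs a point $y$ with $\|y-x\|_\infty\le\epsilon$. It *succeeds* if $y\in A$. Probabilities are taken over $x\sim\gamma$ and the coins of the attack. An untargeted attack is obtained by splitting the labels into two groups and targeting both.

For $h\ge0$, let $\gamma_h$ be the probability measure proportional to $h\,d\gamma$, and write $\gamma_A$ when $h=1_A$. Expectations and $L^p$ norms of functions refer to $\gamma$. A *coin oracle* for $F:\mathbb R^d\to[0,1]$ answers a query $z$ with a fresh random bit of mean $F(z)$. Lipschitz constants are Euclidean unless stated otherwise. We write $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and relative entropy.

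Throughout, $0<\delta\le1/2$. The letter $C$ denotes an absolute constant, and $C_\delta$ denotes a quantity bounded by a fixed power of $1/\delta$. Both may change from line to line.

### 3.2 Classes without influential pixels

Some condition on $A$ is needed, since an attack of radius $\epsilon$ reaches $\{y_1>0\}$ with probability at most $1/2+\epsilon$. The following parameter excludes such examples.

**Definition 1.** Let $\mathrm{Inf}_i(A)=\mathbb E\,\mathrm{Var}(1_A(x)\mid x_k,\ k\ne i)$. Let $n_i$ be the size of the orbit of $i$ under the coordinate permutations that preserve $A$. Set
$$\tau(A)=\max_i\ \min\{\mathrm{Inf}_i(A),\,1/n_i\}.$$

If $A$ is *shift-invariant*, meaning invariant under cyclic shifts of the coordinates, then $\tau(A)\le1/d$. The same holds for two-dimensional cyclic shifts, with $3/d$ for three color channels.

The analysis uses a softer quantity. For $0<r\le1$, let
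$$T_rF(x)=\mathbb E_{g\sim\gamma}F\big(\sqrt{1-r^2}\,x+rg\big),$$
applied coordinatewise to vector fields.

**Definition 2.** The *dominance index* of a Lipschitz function $F$ at scale $\epsilon$ is
$$\alpha_\epsilon(F)=\sup_{0<r\le1}\frac{\mathbb E\|T_r\nabla F\|_\infty}{\epsilon+\epsilon^2r^{-3}}.$$

By Jensen's inequality,
$$\alpha_\epsilon(F)\le \epsilon^{-1}\,\mathbb E\|\nabla F\|_\infty.\tag{1}$$
The index can be much smaller than this bound, because it discounts large partial derivatives that disappear under a little noise.

### 3.3 Shifting a Gaussian vector with bounded moves

Suppose we have $m$ samples from a distribution with unknown mean $\mu$, and we want to turn $w\sim\gamma$ into a sample of $N(\lambda\mu,I)$. Adding $\lambda$ times the sample mean fails when $d$ is large. It changes the variance detectably, and its largest coordinate has size about $\lambda\sqrt{(\log d)/m}$.

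We instead tilt each coordinate by a bounded statistic. Put $s=m^{-1/2}$, and let $u(t)$ be $t$ clipped to $[-\frac1{4s},\frac1{4s}]$. For $|b|\le2s$, the measure $\rho_b=(1+bu)\gamma$ is a probability measure on $\mathbb R$. Let $R_b$ be the increasing map that pushes $\gamma$ forward to $\rho_b$.

> **Algorithm 1: Shift**
>
> **Input:** $w\in\mathbb R^d$, samples $g^1,\dots,g^m$, strength $\lambda\in(0,1]$.
>
> 1. For each $i$, set $\theta_i=\sqrt e\,s\,\sin\big(s\sum_{l}g^l_i\big)$.
> 2. For each $i$, set $w'_i=R_{\lambda\theta_i}(w_i)$.
>
> **Output:** $w'$.

Since $\rho_b$ is affine in $b$, centered noise in $\theta_i$ leaves no trace in the law of $w'_i$. This is why the next bound does not involve $d$.

**Lemma 1.** *Algorithm 1 always satisfies $\|w'-w\|_\infty\le4\lambda s$. Let $h:\mathbb R^d\to[\eta,1]$ with $\eta>0$, and let $\mu$ be the mean of $\gamma_h$. If $w\sim\gamma$ and $g^1,\dots,g^m\sim\gamma_h$ are independent, then*
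$$\mathrm{TV}\big(w',N(\lambda\mu,I)\big)\le\frac C\eta\Big(s+\frac{\|\mu\|_\infty}{s}\Big).$$

*Proof.* See supplementary A.1. ∎

### 3.4 Hierarchical steering

We apply Algorithm 1 at the scales $r_j=(1-\kappa)^{j/2}$, from $r_0=1$ down to $\ell=r_N$. The parameters $\eta,\kappa,N,m_j$ and a cap on the number of queries are fixed in Section 4.

> **Algorithm 2: Hierarchical Steering**
>
> **Input:** $x$, a coin oracle for $F$, parameters $\epsilon,\delta$.
>
> 1. Set $h=\eta+(1-\eta)F$ and $X_0=0$.
> 2. Draw independent standard Gaussian vectors $W_0,\dots,W_{N-1}$, conditioned on $\sum_j\sqrt\kappa\,r_jW_j=\sqrt{1-\ell^2}\,x$.
> 3. For $j=0,\dots,N-1$:
>    - Draw vectors $g\sim\gamma$ and accept each with probability $h(X_j+r_jg)$, using one query, until $m_j$ are accepted.
>    - Apply Algorithm 1 to $W_j$, with the accepted vectors and $\lambda=\sqrt\kappa$, to get $W_j'$.
>    - Set $X_{j+1}=X_j+\sqrt\kappa\,r_jW'_j$.
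>
> **Output:** $z=X_N/\sqrt{1-\ell^2}$.

**Theorem 1.** *Let $0<\epsilon\le1$. Algorithm 2 makes at most $C_\delta/\epsilon^2$ queries and always satisfies $\|z-x\|_\infty\le\epsilon$. If $F:\mathbb R^d\to[0,1]$ is $(4/\epsilon)$-Lipschitz, $\mathbb EF\ge\delta$ and $x\sim\gamma$, then*
$$\mathrm{TV}(z,\gamma_F)\le\delta+C_\delta\,\alpha_\epsilon(F).$$

*Proof.* See supplementary A.2. ∎

The radius in Theorem 1 can be polynomially small. For example, let $A=\{\langle w,y\rangle>0\}$ with $\|w\|_2=1$. One label query at a noisy point gives a coin oracle for $F=\Phi(\langle w,\cdot\rangle/\epsilon)$. Here $\gamma_F(A)\ge1-\epsilon$, and (1) gives $\alpha_\epsilon(F)\le\|w\|_\infty/\epsilon$. For a flat vector $w$, the theorem thus applies down to radii of order $d^{-1/2}$.

### 3.5 From labels to a Lipschitz objective

An arbitrary class must be smoothed with noise that is bounded and preserves $\gamma$. Let $\xi_1,\dots,\xi_d$ be independent with density $k(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Let $\psi$ be the increasing map for which $\psi(t+\epsilon\xi_1)\sim\gamma$ when $t\sim\gamma$. Define the random point
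$$K_\epsilon(z)=\big(\psi(z_i+\epsilon\xi_i)\big)_{i\le d}.$$

**Lemma 2.** *The kernel $K_\epsilon$ preserves $\gamma$ and moves each coordinate by at most $2\epsilon$. For every $A$, the function $F(z)=\Pr[K_\epsilon(z)\in A]$ is continuously differentiable and $(\pi/\epsilon)$-Lipschitz, and*
$$\alpha_\epsilon(F)\le8\pi\big(\epsilon^2\log(1/\tau(A))\big)^{-3/2}.$$

*Proof.* See supplementary A.3. ∎

One label query at $K_\epsilon(z)$ is a coin oracle for this $F$.

> **Algorithm 3: Attack**
>
> **Input:** $x$, label queries to $A$, parameters $\epsilon,\delta$.
>
> 1. Run Algorithm 2 on $F(\cdot)=\Pr[K_\epsilon(\cdot)\in A]$ to get $z$.
> 2. Query $\lceil\delta^{-2}\rceil$ independent copies of $K_\epsilon(z)$.
>
> **Output:** the first copy that lies in $A$, or $x$ if there is none.

## 4 Implementation details

For a sufficiently small absolute constant $c>0$, set
$$\eta=c\delta^2,\qquad\kappa=\eta^2,\qquad\beta=\eta^4.$$
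Let $N$ be the first index with $r_N\le\eta^2\epsilon$, so that $\eta^2\epsilon/2\le\ell\le\eta^2\epsilon$. The sample sizes are
$$m_j=\lceil\bar s_j^{-2}\rceil,\qquad \bar s_j=\beta\Big(\ell\,r_j^{-1/2}+(\ell/r_j)^{3/2}\Big).$$
They are at most of order $r_j/\epsilon^2$, so summing over the scales costs no logarithm.

Algorithm 2 stops and outputs $x$ if it would exceed $\eta^{-2}\sum_jm_j$ queries. Its running time is $O(d)$ per query, counting Gaussian sampling and one-dimensional quantile maps as unit operations. We have not optimized the powers of $\delta$.

## 5 Query complexity

### 5.1 Attacks on classes without influential pixels

**Theorem 2.** *For $0<\epsilon\le1$ there is an attack of radius $\epsilon$ that makes at most $C_\delta/\epsilon^2$ label queries and has the following property. For every $d$ and every Borel set $A\subseteq\mathbb R^d$ with*
$$\gamma(A)\ge\delta\qquad\text{and}\qquad\tau(A)\le\exp(-C_\delta/\epsilon^2),$$
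*its output satisfies $\mathrm{TV}(y,\gamma_A)\le\delta$. In particular, it succeeds with probability at least $1-\delta$. For shift-invariant $A$, the second condition holds whenever $\epsilon\ge C_\delta/\sqrt{\log d}$.*

*Proof.* Algorithm 3 has radius $3\epsilon$ and makes at most $C_\delta/\epsilon^2$ queries. Since $\mathbb EF=\gamma(A)\ge\delta$, Theorem 1 and Lemma 2 give $\mathrm{TV}(z,\gamma_F)\le2\delta$ under the condition on $\tau(A)$.

Suppose that $z\sim\gamma_F$ exactly and that step 2 continues until it hits $A$. Then the output has law
$$\int_{\{F>0\}}\frac{F(z)}{\gamma(A)}\cdot\frac{1_A(y)\Pr[K_\epsilon(z)\in dy]}{F(z)}\,d\gamma(z)=\gamma_A(dy).$$
The expected number of copies used is at most $1/\gamma(A)\le1/\delta$. By Markov's inequality, stopping after $\lceil\delta^{-2}\rceil$ copies changes the output with probability at most $\delta$. Hence $\mathrm{TV}(y,\gamma_A)\le3\delta$. Running the algorithm with $\epsilon/3$ and $\delta/3$ proves the theorem. ∎

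Thus no detector that sees only the final image can distinguish it from a genuine member of the class with advantage above $\delta$.

### 5.2 Lower bounds

**Theorem 3.** *Let $d\ge5$ and $0<\epsilon\le1/8$.*

1. *Consider any attack of radius $\epsilon$ that makes $q$ queries to a real-valued score $f$ and targets $A=\{f>0\}$. There is a shift-invariant $f$ with $\gamma(A)=1/2$ on which it succeeds with probability at most $\frac12+4\epsilon\sqrt{q+1}+C/d$.*
2. *There is a shift-invariant $A$ with $\gamma(A)=1/2$ on which every attack of radius $\epsilon$, even a white-box one, succeeds with probability at most $\frac12+\epsilon(1+\sqrt{2\log d})$.*

*Proof.* See supplementary A.4. ∎

Fix a success probability of, say, $0.9$. For balanced shift-invariant classes and $C/\sqrt{\log d}\le\epsilon\le1/C$, the worst-case query complexity is therefore $\Theta(1/\epsilon^2)$, both with labels and with scores.

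### 5.3 Other data distributions and vertex attacks

**Corollary 1.** *Let the data be $x=G(z)$ with $z\sim\gamma$. Suppose that $G:\mathbb R^d\to\mathbb R^d$ is known to the attacker, commutes with cyclic shifts, and is $L$-Lipschitz from $\ell_\infty$ to $\ell_\infty$. Let $C_\delta L/\sqrt{\log d}\le\epsilon\le L$. Then an attack of radius $\epsilon$ with $C_\delta L^2/\epsilon^2$ label queries succeeds with probability at least $1-\delta$ on every shift-invariant class of probability at least $\delta$.*

*Proof.* Sample $z$ from its conditional law given $x$, which costs no queries. Apply Theorem 2 with radius $\epsilon/L$ to the shift-invariant set $G^{-1}(A)$, and apply $G$ to the result. ∎

This includes uniform pixels, stationary Gaussian fields whose filter has bounded $\ell_1$ norm, and stride-one convolutional generators with circular padding.

The vertex restriction of Moon et al. can fail on continuous data. A class defined by a threshold on $\sum_i\cos(2\pi x_i/\epsilon)$ is unaffected by every perturbation in $\{\pm\epsilon\}^d$. On quantized data, however, the vertices of the smallest possible ball suffice.

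**Corollary 2.** *Let $x$ be uniform on $\{0,\dots,M-1\}^d$, where $d\ge\exp(C_\delta M^2)$. Let $A$ be a shift-invariant class of probability at least $\delta$. With probability at least $1-\delta$, an attack with $C_\delta M^2$ label queries finds $\sigma\in\{\pm1\}^d$ such that $x+\sigma$, clipped to the pixel range, lies in $A$.*

*Proof.* See supplementary A.5. ∎

### 5.4 Comparison with white-box attacks on arbitrary classifiers

We now drop all assumptions on $A$. The best white-box attack of radius $\epsilon$ can succeed only if $\mathrm{dist}_\infty(x,A)\le\epsilon$.

A black-box attack cannot match this benchmark literally. For random signs $w$ and fixed $\epsilon\le1$, the set $\{\langle w,y\rangle\ge\epsilon d/2\}$ is within distance $\epsilon$ of most inputs when $d$ is large. Yet for a typical input and fixed coins, an attack with $q$ label queries has at most $2^q$ possible outputs, and each lies in the set with probability $e^{-\Omega(\epsilon^2d)}$. This set has tiny measure. The next theorem shows that, up to a slack in the radius, sets of small measure are the only obstacle.

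**Theorem 4.** *For every $\delta$ there is a number $Q(\delta)$ such that the following holds for all $d$ and all $\epsilon>0$. There is an attack of radius $\epsilon+\delta$ with at most $Q(\delta)$ label queries such that every Borel set $A\subseteq\mathbb R^d$ has a subset $A'$ with $\gamma(A\setminus A')\le\delta$ and*
$$\Pr\big[\mathrm{dist}_\infty(x,A')\le\epsilon\ \text{ and the attack fails}\big]\le\delta.$$
*One can take $Q(\delta)=\exp\exp(C_\delta)$.*

*Proof.* See supplementary A.6. ∎

Suppose this attack reaches a class with probability $p$, and let the classifier abstain on $A\setminus A'$. This changes at most a $\delta$ fraction of its predictions. Afterwards, no attack of radius $\epsilon$ reaches the class with probability above $p+\delta$, whatever its knowledge and computing power.

## 6 Conclusion

On Gaussian data, the cost of a black-box $\ell_\infty$ attack need not depend on the dimension. For classes without influential pixels it is $\Theta(1/\epsilon^2)$, and labels are as useful as scores in the worst case. For arbitrary classes, dimension-free attacks match white-box attacks after a small trimming of the class.

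These results are asymptotic, and their constants are too large to predict query counts on ImageNet. Our attacks also query points outside the $\epsilon$-ball, as decision-based attacks commonly do. It remains open whether $Q(\delta)$ in Theorem 4 can be made polynomial in $1/\delta$.

## A Proofs

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and three standard Gaussian facts.

**(F1)** If $\nu$ has a smooth positive density $f$ with respect to $N(a,\sigma^2I)$, then
$$\frac{\|\mathrm{mean}(\nu)-a\|_2^2}{2\sigma^2}\le\mathrm{KL}\big(\nu\,\|\,N(a,\sigma^2I)\big)\le\frac{\sigma^2}2\,\mathbb E_\nu\|\nabla\log f\|_2^2.$$
The upper bound is the logarithmic Sobolev inequality (Gross, 1975). The lower bound needs no smoothness.

**(F2)** For $p=1+1/(1-r^2)$, we have $\|T_rf\|_{L^p}\le\|f\|_{L^2}$ (Nelson, 1973).

**(F3)** If $f$ is $L$-Lipschitz, then $\|T_rf-f\|_{L^2}\le rL$. Indeed, $T_r$ multiplies the degree-$n$ Hermite component $f_n$ by $(1-r^2)^{n/2}$. We have $(1-(1-r^2)^{n/2})^2\le nr^2$ and $\sum_nn\|f_n\|_{L^2}^2=\mathbb E\|\nabla f\|_2^2$.

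### A.1 Proof of Lemma 1

**Displacement.** The value $R=R_b(t)$ solves $\Phi(R)+b\int_{-\infty}^Ru\,d\gamma=\Phi(t)$. Since $u$ is odd, $|u(t)|\le|t|$ and $|bu|\le1/2$, differentiation gives
$$|\partial_bR|=\frac{\int_{|R|}^\infty u\,d\gamma}{(1+bu(R))\varphi(R)}\le2.$$
As $R_0(t)=t$ and $|\theta_i|\le2s$, we obtain $|w_i'-w_i|\le4\lambda s$.

**Conditional laws of the samples.** Let $\mathcal F_{i-1}$ be generated by the first $i-1$ coordinates of all the samples. Given $\mathcal F_{i-1}$, the variables $g_i^1,\dots,g_i^m$ are independent. Let $\nu_{il}$ be the conditional law of $g_i^l$, let $\mu_{il}$ be its mean, and put
$$\chi_{il}=\|d\nu_{il}/d\gamma-1\|_{L^2},\qquad\sigma_i^2=\mathbb E\chi_{il}^2.$$

Let $M_i$ be the average of $h$ over the coordinates after the $i$-th. This is a martingale under $\gamma$ with values in $[\eta,1]$. The first $i-1$ coordinates of a sample have density $M_{i-1}/M_0$, and the next one has conditional density $M_i/M_{i-1}$. Hence
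$$\sum_i\sigma_i^2=\sum_i\mathbb E_\gamma\frac{(M_i-M_{i-1})^2}{M_0M_{i-1}}\le\eta^{-2}.\tag{2}$$
By Cauchy–Schwarz, $|\mu_{il}|\le\chi_{il}$. For fixed $i$, the $\mu_{il}$ are independent with mean $\mu_i$. In particular, $|\mu_i|\le\sigma_i$.

**The statistic is nearly unbiased.** Fix $i$ and put $\bar\theta_i=\mathbb E[\theta_i\mid\mathcal F_{i-1}]$. Write $\mathrm i=\sqrt{-1}$ and $E(t)=e^{s^2/2+\mathrm ist}-1$. Then $\int E\,d\gamma=0$, and since $s\le1$,
$$\|E\|_{L^2}^2=e^{s^2}-1\le2s^2,\qquad\|E-\mathrm ist\|_{L^2}^2=e^{s^2}-1-s^2\le s^4.$$
Therefore $\zeta_l=\int E\,d\nu_{il}$ satisfies $|\zeta_l|^2\le2s^2\chi_{il}^2$ and $|\zeta_l-\mathrm is\mu_{il}|\le s^2\chi_{il}$.

Set $Z=\sum_l\zeta_l$ and $V=\sum_l|\zeta_l|^2$. Since $ms^2=1$,
$$Z-\mathrm i\mu_i/s=\sum_l(\zeta_l-\mathrm is\mu_{il})+\mathrm is\sum_l(\mu_{il}-\mu_i).$$
Each of the two terms has root mean square at most $\sigma_i$, the first by the triangle inequality and the second by independence. Thus
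$$\mathbb E|Z-\mathrm i\mu_i/s|^2\le4\sigma_i^2,\qquad\mathbb EV\le2\sigma_i^2.\tag{3}$$

By conditional independence, $\bar\theta_i=s\,\mathrm{Im}\,\Pi$, where $\Pi=\prod_l(1+\zeta_l)$ and $|\Pi|\le\sqrt e$. With $\omega(t)=\min(t,t^2)$, we claim that
$$|\Pi-1-Z|\le C\big(\omega(|Z|)+\sqrt V\big).$$
If $|Z|\le1/2$ and $V\le1/4$, then $|\log(1+\zeta_l)-\zeta_l|\le|\zeta_l|^2$ for every $l$. So $\Pi=e^{Z+D}$ with $|D|\le V$, and the left side is at most $V+(|Z|+V)^2$. Otherwise $\omega(|Z|)+\sqrt V\ge1/4$, and the left side is at most $3+|Z|\le4+\omega(|Z|)$. This proves the claim.

The function $\omega$ is 2-Lipschitz on $[0,\infty)$, so
$$|\bar\theta_i-\mu_i|\le s\,|\Pi-1-\mathrm i\mu_i/s|\le Cs\Big(\frac{\mu_i^2}{s^2}+|Z-\mathrm i\mu_i/s|+\sqrt V\Big).$$
Combining this with (3) and $|\mu_i|\le\sigma_i$ gives
$$\mathbb E(\bar\theta_i-\mu_i)^2\le C\sigma_i^2\Big(s^2+\frac{\|\mu\|_\infty^2}{s^2}\Big).\tag{4}$$

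**A one-dimensional estimate.** Let $p=\int tu(t)\,d\gamma$. Integration by parts gives $p=\gamma\{|t|\le1/(4s)\}$, so $0\le1-p\le16s^2$. Also $\int u^2d\gamma\le p$ and $\int u^4d\gamma\le3$. On $[-1/2,1/2]$, the even part of $(1+t)\log(1+t)$ is at most $t^2/2+t^4/3$. For $a\in\mathbb R$ and $|b|\le2s$, it follows that
$$\begin{aligned}\mathrm{KL}(\rho_b\,\|\,N(a,1))&=\int(1+bu)\log(1+bu)\,d\gamma-abp+\frac{a^2}2\\&\le\frac p2(a-b)^2+\frac{1-p}2a^2+b^4\\&\le9(a-b)^2+16s^2a^2.\end{aligned}\tag{5}$$
The last step uses $b^4\le4s^2b^2\le8s^2a^2+8(a-b)^2$.

**Summing over coordinates.** Condition on $\mathcal F_{i-1}$ and $w_1,\dots,w_{i-1}$. These determine $w'_1,\dots,w'_{i-1}$. Because $\rho_b$ is affine in $b$, the conditional law of $w_i'$ is exactly $\rho_{\lambda\bar\theta_i}$. The chain rule and convexity of relative entropy, followed by (5), (4) and (2), give
$$\mathrm{KL}\big(w'\,\|\,N(\lambda\mu,I)\big)\le\sum_i\mathbb E\,\mathrm{KL}\big(\rho_{\lambda\bar\theta_i}\,\|\,N(\lambda\mu_i,1)\big)\le\frac C{\eta^2}\Big(s^2+\frac{\|\mu\|_\infty^2}{s^2}\Big).$$
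Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

We first introduce two reference chains. For $h:\mathbb R^d\to[\eta,1]$, set
$$h_j(z)=\mathbb E_{g\sim\gamma}h(z+r_jg),\qquad v_j=\nabla\log h_j.$$
The *free walk* starts at $X_0=0$ and has independent increments $X_{j+1}-X_j\sim N(0,\kappa r_j^2I)$. Since $r_j^2=\kappa r_j^2+r_{j+1}^2$, it satisfies $X_j\sim N(0,(1-r_j^2)I)$, and $h_j(X_j)$ is a martingale.

Let $\mathbb P$ be the law of the free walk $(X_0,\dots,X_N)$ reweighted by $h_N(X_N)/\mathbb Eh$. It is a Markov chain whose transition from $z$ has density $h_{j+1}(\cdot)/h_j(z)$ with respect to the free transition. Let $\mathbb Q$ be the law of the chain that starts at $0$ and has transitions $N(z+\kappa r_j^2v_j(z),\kappa r_j^2I)$.

**Lemma 3.** *If $\kappa\le1/2$, then $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le2\kappa\log(1/\eta)$.*

*Proof.* Under the free walk, $\nabla h_j(X_j)$ is a martingale. Hence $v_j(X_j)$ is a martingale under $\mathbb P$. Put $a_j=\mathbb E_{\mathbb P}\|v_j(X_j)\|_2^2$.

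The ratio of the two transition densities from $z$ has logarithmic gradient $v_{j+1}(\cdot)-v_j(z)$. The chain rule, (F1), orthogonality of martingale increments and summation by parts give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac\kappa2\sum_{j<N}r_j^2(a_{j+1}-a_j)\le\frac{\kappa}{2(1-\kappa)}\Big(r_N^2a_N+\sum_{j<N}\kappa r_j^2a_j\Big).$$

To bound the bracket, extend the free walk by a last increment of variance $r_N^2$, and reweight it by $h(X_{N+1})/\mathbb Eh$. The resulting law extends $\mathbb P$ and has relative entropy at most $\log(1/\eta)$ with respect to the extended free walk. By Gaussian integration by parts, if the free increment at step $j$ has variance $\sigma^2$, the reweighted increment has conditional mean $\sigma^2v_j(X_j)$. By the lower bound in (F1), this step contributes at least $\sigma^2a_j/2$ to the relative entropy. So the bracket is at most $2\log(1/\eta)$. ∎

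We now prove the theorem. Put $s_j=m_j^{-1/2}$. Since $\bar s_j\le2\beta\le1$, we have $m_j\le2\bar s_j^{-2}$ and $\bar s_j/2\le s_j\le\bar s_j$. Summing geometric series gives, for every $a\ge1/2$,
$$\sum_{j<N}r_j^a\le\frac4\kappa,\qquad\sum_{j<N}(\ell/r_j)^a\le\frac4\kappa.\tag{6}$$

**Radius.** By Lemma 1 and (6),
$$\|z-x\|_\infty\le8\kappa\sum_jr_js_j\le8\kappa\beta\ell\sum_j\big(r_j^{1/2}+(\ell/r_j)^{1/2}\big)\le64\beta\ell\le\epsilon.$$

**Queries.** We have $\sum_jm_j\le2(\beta\ell)^{-2}\sum_jr_j\le C_\delta/\epsilon^2$, so the cap is at most $C_\delta/\epsilon^2$. Each proposal is accepted with probability at least $\eta$. By Markov's inequality, the cap takes effect with probability at most $\eta$. We analyze the algorithm without the cap and add $\eta$ at the end.

**Law of the path.** When $x\sim\gamma$, the $W_j$ are unconditionally independent standard Gaussian vectors. So $(X_j)$ is a Markov chain, whose law we call $\mathbb A$.

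Given $X_j=z$, the accepted vectors are independent of $W_j$ and have law proportional to $h(z+r_jg)\,d\gamma(g)$. Their mean is $r_jv_j(z)$. By Lemma 1, the transitions of $\mathbb A$ and $\mathbb Q$ from $z$ differ in total variation by at most
$$e_j(z)=\frac C\eta\Big(s_j+\frac{r_j\|v_j(z)\|_\infty}{s_j}\Big).$$

Couple these two chains step by step, maximally for as long as they agree. Along the $\mathbb Q$ path, write $e_j=e_j(X_j)$ and $\mathcal E=\sum_{j<N}e_j$. The probability that the chains first separate at a step $j$ with $e_0+\dots+e_j\le1$ is at most
$$\mathbb E_{\mathbb Q}\sum_je_j\,1[e_0+\dots+e_j\le1]\le\mathbb E_{\mathbb Q}\min(1,\mathcal E).$$
Separation at any other step forces $\mathcal E>1$. Hence $\mathrm{TV}(\mathbb A,\mathbb Q)\le2\,\mathbb E_{\mathbb Q}\min(1,\mathcal E)$. Passing from $\mathbb Q$ to $\mathbb P$ gives
$$\mathrm{TV}(\mathbb A,\mathbb P)\le3\,\mathrm{TV}(\mathbb P,\mathbb Q)+2\,\mathbb E_{\mathbb P}\mathcal E.\tag{7}$$

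Lemma 3 gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{\kappa\log(1/\eta)}\le\sqrt\eta$. By (6), $\sum_js_j\le8\beta/\kappa=8\eta^2$.

Write $\alpha=\alpha_\epsilon(F)$. Under $\mathbb P$, the point $X_j$ has density $h_j/\mathbb Eh$ with respect to its free law. Therefore
$$\mathbb E_{\mathbb P}\|v_j(X_j)\|_\infty=\frac{\mathbb E\|T_{r_j}\nabla h\|_\infty}{\mathbb Eh}\le\frac\alpha\eta\big(\epsilon+\epsilon^2r_j^{-3}\big)\le C_\delta\,\alpha\,\big(\ell+\ell^2r_j^{-3}\big).$$
Dividing each term by the corresponding term of $\bar s_j$ and using (6), we get
$$\sum_j\frac{r_j}{s_j}\,\mathbb E_{\mathbb P}\|v_j(X_j)\|_\infty\le C_\delta\,\alpha\sum_j\big(r_j^{3/2}+(\ell/r_j)^{1/2}\big)\le C_\delta\,\alpha.$$
So (7) is at most $3\sqrt\eta+C\eta+C_\delta\alpha$.

**Law of the endpoint.** Under $\mathbb P$, the point $X_N/\sqrt{1-\ell^2}$ has law $\gamma_{T_\ell h}$. By (F3),
$$\|T_\ell h-F\|_{L^1}\le4\ell/\epsilon+\eta\le2\eta.$$
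It follows that $\mathrm{TV}(\gamma_{T_\ell h},\gamma_F)\le2\eta/\mathbb EF\le2\eta/\delta$. Altogether,
$$\mathrm{TV}(z,\gamma_F)\le3\sqrt\eta+C\eta+2\eta/\delta+C_\delta\alpha.$$
Since $\eta=c\delta^2$, this is at most $\delta+C_\delta\alpha$ when $c$ is small enough. ∎

### A.3 Proof of Lemma 2

We begin with a standard consequence of hypercontractivity.

**Lemma 4.** *Let $0\le\tau\le1$. If $\sum_i\|f_i\|_{L^2}^2\le L^2$ and $\|f_i\|_{L^2}^2\le\tau L^2$ for all $i$, then $\mathbb E\max_i|T_rf_i|\le L\tau^{r^2/4}$.*

*Proof.* The case $r=1$ is immediate. Otherwise, with $p$ as in (F2),
$$\mathbb E\max_i|T_rf_i|\le\Big(\sum_i\|T_rf_i\|_{L^p}^p\Big)^{1/p}\le\Big(\sum_i\|f_i\|_{L^2}^p\Big)^{1/p}\le L\tau^{1/2-1/p}.$$
Finally, $1/2-1/p=r^2/(4-2r^2)\ge r^2/4$. ∎

We now prove Lemma 2. The kernel preserves $\gamma$ by the definition of $\psi$. Since $|\xi_1|\le1$, we have $\Phi(t-\epsilon)\le\Phi(\psi(t))\le\Phi(t+\epsilon)$. So $|\psi(t)-t|\le\epsilon$, and each coordinate moves by at most $2\epsilon$.

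The function $F$ is the convolution of a bounded function with a compactly supported $C^1$ density. Hence it is $C^1$, and
$$\partial_iF(z)=-\frac1\epsilon\,\mathbb E_\xi\Big[1_A(K_\epsilon(z))\,\frac{k'(\xi_i)}{k(\xi_i)}\Big].$$
The variables $k'(\xi_i)/k(\xi_i)$ are independent and centered, with variance $\int_{-1}^1\pi^2\sin^2(\pi t/2)\,dt=\pi^2$. Bessel's inequality gives $\|\nabla F\|_2\le\pi/\epsilon$.

In the formula for $\partial_iF$ we may subtract from $1_A$ its average over coordinate $i$, because the subtracted term does not depend on $\xi_i$. Cauchy–Schwarz and the invariance of $\gamma$ then give
$$\mathbb E(\partial_iF)^2\le(\pi/\epsilon)^2\,\mathrm{Inf}_i(A).$$
Moreover, $F$ inherits the permutation symmetries of $A$. So $\mathbb E(\partial_iF)^2$ is constant on orbits and is at most $(\pi/\epsilon)^2/n_i$.

Lemma 4 now applies with $L=\pi/\epsilon$ and $\tau=\tau(A)$. Using $e^{-t}\le t^{-3/2}$, we obtain
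$$\mathbb E\|T_r\nabla F\|_\infty\le\frac\pi\epsilon\,\tau^{r^2/4}\le\frac{8\pi}{(\epsilon^2\log(1/\tau))^{3/2}}\cdot\frac{\epsilon^2}{r^3}.$$
This is the claimed bound on $\alpha_\epsilon(F)$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Let $\hat x$ be the unitary discrete Fourier transform of $x$, and let $n=\lfloor(d-1)/4\rfloor$. Define the shift-invariant features
$$\Psi(x)_k=|\hat x_{2k-1}|-|\hat x_{2k}|,\qquad k=1,\dots,n.$$
The frequencies $1,\dots,2n$ and their negatives are all distinct modulo $d$. By Parseval's identity,
$$\|\Psi(x)-\Psi(y)\|_2^2\le2\sum_{k=1}^{2n}|\hat x_k-\hat y_k|^2\le\|x-y\|_2^2.$$

Under $\gamma$, the coefficients $\hat x_1,\dots,\hat x_{2n}$ are independent standard complex Gaussians. The features are therefore independent, symmetric and identically distributed, with variance $2-\pi/2>0.4$. By Chebyshev's inequality, $\|\Psi(x)\|_2\ge\sqrt d/4$ except with probability $C/d$.

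Let $f=\langle w,\Psi\rangle$ with $w\sim N(0,I_n)$. By symmetry, $\gamma\{f>0\}=1/2$ almost surely. Fix the coins of the attack and an input with $\|\Psi(x)\|_2\ge\sqrt d/4$. Add a first query at $x$ and a last query at the output $y$.

The answers reveal the projection $Pw$ of $w$ onto the span of at most $q+2$ adaptively chosen vectors. Orthonormalize these vectors in order. By rotation invariance, each new coordinate of $w$ is a standard Gaussian independent of the earlier ones. Padding with independent Gaussians if necessary, we obtain
$$\|Pw\|_2^2\le Z^2+R^2,$$
where $Z=f(x)/\|\Psi(x)\|_2\sim N(0,1)$ and $R^2\sim\chi^2_{q+1}$ are independent.

If $Z<0$ and the attack succeeds, then
$$|Z|\frac{\sqrt d}4\le f(y)-f(x)=\langle Pw,\Psi(y)-\Psi(x)\rangle\le(|Z|+R)\,\epsilon\sqrt d.$$
Since $\epsilon\le1/8$, this forces $-8\epsilon R\le Z<0$. That event has probability at most $8\epsilon\,\mathbb ER/\sqrt{2\pi}\le4\epsilon\sqrt{q+1}$. Adding $\Pr[Z\ge0]=1/2$ and the probability of the exceptional inputs proves the bound on average over $w$. Hence it holds for some $w\ne0$.

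**Part 2.** We use the maximum, as in Keller et al. (2012). Let $A=\{\max_iy_i\le t\}$, where $\Phi(t)^d=1/2$. Then $1/(2d)\le1-\Phi(t)\le1/d$ and $0\le t\le\sqrt{2\log d}$.

Success requires $\max_ix_i\le t+\epsilon$, which has probability at most $1/2+d\epsilon\varphi(t)$. The standard bound $\varphi(t)\le(1+t)(1-\Phi(t))$ finishes the proof. ∎

### A.5 Proof of Corollary 2

Let $\mathrm{fold}:\mathbb Z\to\{0,\dots,M-1\}$ have period $2M$, with $\mathrm{fold}(n)=\min(n,2M-1-n)$ for $0\le n<2M$. Every level has one even and one odd preimage modulo $2M$. Also, each of $\mathrm{fold}(n\pm1)$ is obtained from $\mathrm{fold}(n)$ by adding $+1$ or $-1$ and clipping.

Let $G_0(t)$ be the fold of the even integer nearest to $2M\Phi(t)$, and let $G_1(t)$ be the fold of the nearest odd integer. Both maps push $\gamma$ forward to the uniform distribution on the levels. If $|t-t'|\le1/(2M)$, then $|2M\Phi(t)-2M\Phi(t')|<1$. The even integer for $t$ and the odd integer for $t'$ then differ by less than 3, and so by exactly 1.

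Apply both maps coordinatewise. Sample $z\sim\gamma$ conditioned on $G_0(z)=x$. The set $G_1^{-1}(A)$ is shift-invariant and has measure at least $\delta$. Theorem 2 with radius $1/(2M)$ finds a point $z'$ in this set with probability at least $1-\delta$. By the previous paragraph, $G_1(z')$ is a clipped vertex around $x$. ∎

### A.6 Proof of Theorem 4

We prove the statement with radius $\epsilon+5\delta$ and with both error bounds equal to $10\sqrt\delta$. Replacing $\delta$ by $(\delta/10)^2$ then gives the theorem.

The idea is that only boundedly many coordinates are influential. The attack guesses a set that contains them, guesses good values on that set, and steers the remaining coordinates.

**The attack.** Let $F(z)=\Pr[K_\delta(z)\in A]$ and $H=T_rF$, where $r=\delta^4$. Both functions are $(\pi/\delta)$-Lipschitz and have coin oracles that use one label query. By (F3), $\|H-F\|_{L^1}\le\pi\delta^3$.

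The attack repeats the following trial with independent coins and outputs the first point of $A$ that a trial returns. If there is none, it outputs $x$.

1. Form $\mathcal S\subseteq\{1,\dots,d\}$ by including each coordinate independently with probability $\delta^2$.
2. Draw $x^*\sim\gamma$. Set $x_i'=x_i^*$ if $i\in\mathcal S$ and $|x_i^*-x_i|\le\epsilon+3\delta$. Otherwise set $x'_i=x_i$.
3. Freeze $x'_{\mathcal S}$. Run Algorithm 2 on the other coordinates, with the function $H(x'_{\mathcal S},\cdot)$ and both parameters equal to $\delta$. Call the resulting point of $\mathbb R^d$ $z$.
4. Query $n=\lceil\delta^{-2}\rceil$ copies of $K_\delta(z)$ and return one that lies in $A$. If there is none, the trial fails.

A trial has radius at most $\epsilon+5\delta$ and makes at most $C_\delta$ queries. For every fixed $\mathcal S$, step 2 preserves $\gamma$, because its acceptance rule is symmetric in $x_i$ and $x_i^*$.

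**The influential coordinates.** For a threshold $\tau\in(0,1)$, let
$$J=\{i:\ \mathbb E(\partial_iF)^2>\tau(\pi/\delta)^2\}.$$
Then $|J|\le1/\tau$. Since $\partial_iH=\sqrt{1-r^2}\,T_r\partial_iF$, Lemma 4 gives $\mathbb E\max_{i\notin J}|\partial_iH|\le(\pi/\delta)\tau^{r^2/4}$. Choose $\tau=\exp(-\mathrm{poly}(1/\delta))$, independently of $A$, so that
$$C_\delta\,\delta^{-1}\,\mathbb E\max_{i\notin J}|\partial_iH|\le\delta,\tag{8}$$
where $C_\delta$ is the constant in Theorem 1.

**Most values on $J$ that lead to the class are good.** For $u\in\mathbb R^J$ and $v\in\mathbb R^{J^c}$, let $b(u,v)$ be the probability that a trial fails given $J\subseteq\mathcal S$, $x'_J=u$ and $x_{J^c}=v$. This does not depend on $x_J$. Let $b(u)$ and $\bar F(u)$ be the averages of $b(u,v)$ and $F(u,v)$ over $v\sim\gamma$. We claim that
$$\int\bar F(u)\,b(u)\,d\gamma(u)\le8\delta.\tag{9}$$

To prove this, condition on $J\subseteq\mathcal S$ and let $u$ and $v$ be independent standard Gaussian vectors. Then $x'\sim\gamma$, independently of $\mathcal S$. Write $\mathbb E_{\mathcal S}$ for the conditional expectation given $\mathcal S$ and $x'_{\mathcal S}$, and put $p=\mathbb E_{\mathcal S}H$.

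On the event $p\ge\delta$, Theorem 1 applies to step 3. If the unfrozen part of $z$ had exactly the law $\gamma_{H(x'_{\mathcal S},\cdot)}$, step 4 would fail with probability
$$\frac{\mathbb E_{\mathcal S}[H(1-F)^n]}p\le\frac{\mathbb E_{\mathcal S}|H-F|+1/n}\delta,$$
where we used $F(1-F)^n\le1/n$. Add the total variation error from Theorem 1 and take expectations. By (1) and (8),
$$\Pr[\text{the trial fails and }p\ge\delta]\le\pi\delta^2+\delta+2\delta\le5\delta.$$

Next, a Hermite basis function that involves a coordinate outside $J$ survives $\mathbb E_{\mathcal S}$ with probability at most $\delta^2$. By Parseval's identity, $\mathbb E(\mathbb E_{\mathcal S}F-\bar F)^2\le\delta^2$. Consequently,
$$\mathbb E\big[\bar F\,1[p<\delta]\big]\le\delta+\mathbb E|\bar F-p|\le2\delta+\pi\delta^3\le3\delta.$$
Since $\bar F\le1$, the last two displays prove (9).

**The trimmed class.** Let $B=\{u:b(u)\le\sqrt\delta\}$. By (9), $\int_{B^c}\bar F\,d\gamma\le8\sqrt\delta$.

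Cover all but $\delta$ of the Gaussian measure of $\mathbb R^J$ by at most $n_0$ disjoint cubes of side $\delta$. Since $|J|\le1/\tau$, we can take $n_0=\exp\exp(C_\delta)$, depending only on $\delta$. For each such cube $D$, call $B\cap D$ a *piece* if its measure is at least $\delta/n_0$. Let $B'$ be the union of the pieces, so that $\gamma(B\setminus B')\le2\delta$. Define
$$A'=\{y\in A:\ \mathrm{dist}_\infty(y_J,B')\le2\delta\}.$$

Let $z\sim\gamma$ and $y=K_\delta(z)$. Then $y\sim\gamma$, and $y\in A\setminus A'$ forces $z_J\notin B'$. Hence
$$\gamma(A\setminus A')\le\int_{(B')^c}\bar F\,d\gamma\le8\sqrt\delta+2\delta\le10\sqrt\delta.$$

**Success near the trimmed class.** If $\mathrm{dist}_\infty(x,A')\le\epsilon$, then $\mathrm{dist}_\infty(x_J,B')\le\epsilon+2\delta$. Fix any $x_J$ with the latter property. The remaining coordinates $v=x_{J^c}$ are still standard Gaussian.

Some piece $E$ lies entirely within distance $\epsilon+3\delta$ of $x_J$. The event $\{J\subseteq\mathcal S,\ x_J^*\in E\}$ is independent of $v$ and has probability at least
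$$p_0=\delta^{2/\tau}\cdot\delta/n_0.$$
On this event $x'_J=x^*_J$, so the conditional failure probability is the average of $b(u,v)$ over $u\sim\gamma_E$. Since $E\subseteq B$, the mean of this quantity over $v$ is at most $\sqrt\delta$. By Markov's inequality, it is at most $1/2$ outside a set of $v$ of measure $2\sqrt\delta$.

For every other $v$, each trial succeeds with probability at least $p_0/2$. Then $\lceil(2/p_0)\log(1/\delta)\rceil$ trials all fail with probability at most $\delta$. The probability in the theorem is therefore at most $2\sqrt\delta+\delta\le10\sqrt\delta$.

The number of trials depends only on $\delta$, and the total number of queries is at most $\exp\exp(C_\delta)$. The sets $J$, $B$ and $A'$ appear only in the analysis. ∎
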